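# Git Squash: Merging Three Models Down to One Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Git Re-Basin merges two trained networks by permuting the hidden units of one and averaging the weights. The result can be merged again, and we ask what repeated merging produces. We study wide one-hidden-layer networks trained by gradient descent from small Gaussian input weights, on data that leave $d$ input directions unused. We prove that two such networks can be merged forever without harm, but three cannot. A fixed sequence of $O(\log d)$ merges, each using the optimal weight matching, turns three independent training runs into a network that asymptotically computes a single neuron. For tanh activations it computes zero. This happens although the three networks, suitably permuted, span a triangle of asymptotically constant loss. For a narrower range of initialization scales, plain round-robin merging collapses too, even though every one of its merges has a vanishing loss barrier. The cause is that weight matching pairs unrelated units by their features and related units by their ancestry. Repeated merging therefore composes small alignment errors, and we prove that their composition mixes the hidden layer.

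## 1 Introduction

We study what happens when merged models are merged. Ainsworth et al. (2023) showed that weight matching often places two independently trained networks in one basin, and named their method after a version control system. Version control, like decentralized training, feeds the output of one merge into the next. In particular,

1. If every pair of trained models merges without a barrier, is every history of merges safe?
2. If not, how many models and how many merges does a failure require?
3. How much of what was learned can be lost?

There is reason for optimism. Wide two-layer networks are linearly mode connected modulo permutations (Ferbach et al., 2024), and there is evidence that several wide networks can be aligned at once (Sharma et al., 2024). Averaging never leaves a convex basin. However, each merge chooses its permutation afresh, and these choices need not be consistent around a cycle (Crisostomi et al., 2024). We show that an inconsistency too small to affect any single merge can be amplified until nothing is left.

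**Theorem (informal).** *In the setting of Section 2, three independently trained networks lie in a common convex basin with high probability. Nevertheless, $O(\log d)$ weight-matching merges, scheduled without looking at the models, reduce them to one neuron.*

**Contributions.**

1. **Safe histories.** Histories on two networks are safe at any length, as are histories that always align to a fixed reference. All histories of depth at most $\frac12\log_2\log d$ are safe.
2. **Collapsing histories.** We prove that round-robin merging can collapse three networks through merges of vanishing barrier. We also give a loop of nine merges that loses alignment after $\Theta(\log d)$ iterations, compute its limit, and extend it to a full collapse.
3. **A mixing theorem for weight matching.** Composing the optimal matchings around three networks gives a random permutation that barely changes the features of most units. We prove that its powers, at polynomially spaced times, behave like independent random draws.

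## 2 Background

Consider a network $\Theta=(\theta_1,\dots,\theta_n)$ with units $\theta_i=(a_i,b_i,w_i)$ and output
$$f(x;\Theta)=\frac1n\sum_{i=1}^n a_i\,\sigma(\langle w_i,x\rangle+b_i).$$
The activation $\sigma$ is bounded and has a bounded Lipschitz derivative. We identify networks that differ only in the order of their units.

**Definition 2.1 (Merge).** The merge of $X$ and $Y$ is
$$X\circ Y=\tfrac12\big(X+\pi(Y)\big),\qquad \pi\in\arg\max_\pi\sum_i\langle\theta^X_i,\theta^Y_{\pi(i)}\rangle,$$
with ties broken arbitrarily. Its *barrier* is $\max_{\lambda\in[0,1]}\mathcal L((1-\lambda)X+\lambda\pi(Y))-\frac12(\mathcal L(X)+\mathcal L(Y))$.

With one hidden layer, finding $\pi$ is a linear assignment problem, which Algorithm 1 of Ainsworth et al. (2023) solves exactly.

**Definition 2.2 (History).** A history starts from trained networks, its *roots*, and repeatedly adds the merge of two models already present. Roots have depth zero. A merge has depth one more than its deeper operand.

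**Training.** Inputs have $d_0+d$ coordinates. A fixed finite training set $\{x_j\}$ lies in the unit ball $\mathcal X$ of $\mathbb R^{d_0}\times\{0\}$. The loss is $\mathcal L(\Theta)=\sum_j\mathcal L_j(f(x_j;\Theta))$, where each $\mathcal L_j'$ is Lipschitz. We initialize all units independently, with $z_i=(a_i,b_i)$ uniform on $[-1,1]^2$ and
$$w_i\sim N(0,\tau^2I),\qquad \tau=d^{-\alpha},\qquad \tfrac14<\alpha<\tfrac12 .$$
We then take $T$ steps of full-batch gradient descent with the mean-field step size $n\eta$. Three independent runs give the roots $\Theta_0,\Theta_1,\Theta_2$, whose indices are read modulo 3.

Put $\gamma=2\alpha-\frac12\in(0,\frac12)$. We let $d\to\infty$ with
$$d^{30\gamma}\le n\le d^{O(1)},$$
keeping $d_0,\alpha,\eta,T$ fixed. Limits of random quantities are in probability. Constants $C,c>0$ do not depend on $d$, and *negligible* means $n^{-\omega(1)}$.

**Features and fingerprints.** Write $\theta_i=(u_i,\xi_i)$, where the *fingerprint* $\xi_i\in\mathbb R^d$ holds the weights on the unused directions and the *feature* $u_i\in\mathbb R^{d_0+2}$ holds the rest. On $\mathcal X$, a unit contributes $F(u,x)=a\sigma(\langle w,x\rangle+b)$, which does not involve its fingerprint. Fingerprints thus receive no gradient. They remain i.i.d. Gaussian and independent of all the $z_i$ and $u_i$, but they do enter the matching objective.

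| Inner product between | Size |
|---|---|
| a fingerprint and itself | $s^2:=\tau^2d=d^{1/2-\gamma}\to\infty$ |
| two features | $O(1)$ |
| two different fingerprints | $\nu:=\tau^2\sqrt d=d^{-\gamma}\to0$ |

*Table 1: **Three scales in the weight matching objective.** They are separated in this order exactly when $\frac14<\alpha<\frac12$.*

Let $h=\lceil d^\gamma\log^2n\rceil$, so that $n\ge h^{29}$ for large $d$. Divide $[-1,1]^2$ into an $h\times h$ grid. The *cell* of a root unit is the square containing its initial $z$.

**Lemma 1.** *There is a Lipschitz map $\Phi:[-1,1]^2\to\mathbb R^{d_0+2}$, independent of $d$, such that the following event $E_1$ has probability tending to one: every root unit satisfies $|u-\Phi(z)|\le1/h$, and every root has $(1\pm h^{-2})n/h^2$ units in each cell. If $\sigma$ is odd, so is $\Phi$.*

Let $\mu$ be the law of $\Phi(z)$, let $\bar u$ be its mean, and let $f_\mu=\int F(u,\cdot)\,d\mu(u)$. Every root computes approximately $f_\mu$. For a model $X$, write $\mu_X$ for the empirical law of its features, and set
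$$\operatorname{err}(X)=\sup_{x\in\mathcal X}|f(x;X)-f_\mu(x)|,\qquad \operatorname{dev}(X)=\frac1n\sum_i|u_i^X-\bar u|.$$
If $\operatorname{err}(X)\to0$, the model keeps the learned function. If $\operatorname{dev}(X)\to0$, it *collapses*: its output converges uniformly on $\mathcal X$ to the single neuron $F(\bar u,\cdot)$. For odd $\sigma$, such as tanh, $\bar u=0$ and this neuron is identically zero.

## 3 Merge Schedules

We first describe histories that are safe and then two that are not. All proofs are in the appendix.

### 3.1 Safe Merging

Call a history *anchored* if, in place of Definition 2.1, it always matches both operands to $\Theta_0$ and then averages them.

**Theorem 1.** *The supremum of $\operatorname{err}(X)$ tends to zero over each of the following classes.*

*(a) All models in all histories that use only two of the roots.*

*(b) The triangle spanned by the three roots after each is matched to $\Theta_0$. This triangle contains every model of every anchored history.*

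*(c) All models of depth at most $\frac12\log_2\log d$.*

Part (b) says that the three roots do share a basin. Part (c) says that, in this limit, no fixed number of merges reveals a problem.

### 3.2 Round-Robin Merging

A natural way for three parties to reach agreement is for each to keep merging with its neighbor.

> **Algorithm 1: RoundRobin**
>
> **Given:** models $X_0,X_1,X_2$.
>
> **Repeat:** $(X_0,X_1,X_2)\leftarrow(X_0\circ X_1,\ X_1\circ X_2,\ X_2\circ X_0)$.

**Theorem 2.** *Suppose $\gamma\le1/72$, and run Algorithm 1 forever from the three roots. The supremum of the barriers of all its merges tends to zero. The supremum of $\operatorname{dev}(X_j)$ over all $j$ and all rounds $t\ge d^{23\gamma}$ also tends to zero.*

This range allows $n=d$. A participant who checked every merge against a fixed barrier tolerance would accept them all and still end with one neuron.

### 3.3 Merging by Doubling

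Round-robin merging drifts slowly. The next schedule drifts exponentially fast, and works for every $\alpha\in(\frac14,\frac12)$. It keeps one model for each pair of roots. It repeatedly rebuilds each model from the other two and then merges in the two original roots.

> **Algorithm 2: Squash**
>
> **Given:** roots $\Theta_0,\Theta_1,\Theta_2$ and integers $k,m$. Each assignment is made simultaneously for $j=0,1,2$.
>
> **Initialize:** $X_j\leftarrow\Theta_j\circ\Theta_{j+1}$.
>
> 1. Repeat $k$ times: $X_j\leftarrow\big((X_{j+1}\circ X_{j+2})\circ\Theta_j\big)\circ\Theta_{j+1}$.
> 2. Repeat $m$ times: $X_j\leftarrow(X_j\circ\Theta_j)\circ\Theta_{j+1}$. Then set $X_j\leftarrow X_j\circ(X_j\circ\Theta_j)$.
> 3. Run $m$ rounds of Algorithm 1.

To describe Step 1, define weights on the dyadic rationals of $[0,1]$. Set $\omega(0)=\frac{20}{63}$ and $\omega(1)=\frac{34}{63}$, and set $\omega(\rho)=\frac67\,8^{-l}$ when $\rho$ has reduced denominator $2^l$ with $l\ge1$. These weights sum to one. Let $\mu_\infty$ be the law of $\sum_\rho\omega(\rho)Y_\rho$, where the $Y_\rho$ are i.i.d. with law $\mu$. This is the feature law obtained by averaging independent infinitely wide runs with weights $\omega$ and no alignment at all.

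**Theorem 3.** *The following hold for each $j$.*

*(a) If $k\le\frac\gamma3\log_2d$, then $\operatorname{err}(X_j)\to0$ after Step 1.*

*(b) If $12\gamma\log_2d\le k\le25\gamma\log_2d$, then $\mu_{X_j}\to\mu_\infty$ weakly after Step 1.*

*(c) If $k=\lceil12\gamma\log_2d\rceil$ and $m=\lceil\log d\rceil$, then Algorithm 2 performs $9(k+m+1)=O(\log d)$ merges, and its output satisfies $\operatorname{dev}(X_j)\to0$.*

By Theorem 1(a), three roots is the minimum for any such result.

## 4 Why Merges Drift

### 4.1 Matching by Ancestry

Every unit in a history is a convex combination of root units, $\theta^X_i=\sum_vM_X(i,v)\theta_v$. We call $M_X$ the *ancestry matrix*, and call $v$ an ancestor of $i$ if $M_X(i,v)>0$. The *overlap* of two units is $O(i,j)=\sum_vM_X(i,v)M_Y(j,v)$.

Put $\delta=\nu\log n$. Let $E_2$ be the event that $|\langle\xi_v,\xi_{v'}\rangle-s^2\mathbf 1_{v=v'}|\le\delta$ for all root units $v,v'$. By Bernstein's inequality it fails with negligible probability. On $E_2$, for all models in all histories,
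$$\big|\langle\theta^X_i,\theta^Y_j\rangle-s^2O(i,j)-\langle u^X_i,u^Y_j\rangle\big|\le\delta. \tag{1}$$
Features decide the matching of unrelated models, but appreciable overlap overrides them.

Let $U_j$ be the set of units of $\Theta_j$. Let $S$ send each unit of $U_j$ to its partner in $U_{j+1}$ under weight matching. These matchings are almost surely unique, because the fingerprints are Gaussian. The *holonomy* is the permutation $g=S^3|_{U_0}$. The proof of Theorem 1 shows that, on $E_1\cap E_2$,
$$\frac1n\sum_{i\in U_0}|u_{S^qi}-u_{S^{q'}i}|\le C|q-q'|\sqrt\delta\qquad(q,q'\in\mathbb Z). \tag{2}$$
One trip around the three roots is therefore harmless.

Let $P(y)=\sum_qp_qy^q$ be a Laurent polynomial with nonnegative coefficients summing to one. Write $[P]$ for the model with units $\sum_qp_q\theta_{S^qi}$, $i\in U_0$, and the corresponding ancestry. Then
$$\Theta_j=[y^j],\qquad \Theta_j\circ\Theta_{j+1}=[y^j(1+y)/2],\qquad [y^3P]=[P]\text{ up to order}.$$
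For two such polynomials, let $c_r=\langle P,y^{3r}Q\rangle$ be the inner product of coefficient sequences.

A few short cycles of $g$ will need to be set aside. If $\Lambda\subseteq U_0$ is a union of cycles, we say that $X$ has *type $P$ on $\Lambda$* when its units can be indexed by $U_0$ so that those in $\Lambda$ are as in $[P]$, and the others have no ancestor in $\Lambda\cup S\Lambda\cup S^2\Lambda$.

**Lemma 2.** *There is a constant $C_0$ such that the following hold on $E_1\cap E_2$.*

*(a) If $c_0-\sum_{r\ne0}c_r\ge C_0/s^2$, then $[P]\circ[Q]=[(P+Q)/2]$.*

*(b) Let $X,Y$ have types $P,Q$ on $\Lambda$. Suppose that $c_r=0$ for $|r|>R$, that all cycles in $\Lambda$ are longer than $2R$, and that $c_0-\max_{r\ne0}c_r\ge C_0/s^2$. Then $X\circ Y$ has type $(P+Q)/2$ on $\Lambda$.*

Merging thus becomes polynomial arithmetic. Algorithm 1 computes $((1+y)/2)^t$. Step 1 of Algorithm 2 keeps two dominant terms and doubles the distance between their exponents in each iteration.

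### 4.2 Mixing of the Holonomy

This arithmetic would do no damage if the orbits of $g$ stayed near their starting points. We show that they do not. In Lemmas 3–5 we condition on all the $(z_v,u_v)$, and the bounds are uniform over realizations in $E_1$. Cells are *adjacent* if they share a side. We write $g(i\,i')$ for the permutation that first transposes $i,i'$ and then applies $g$.

**Lemma 3.** *If $i,i'\in U_0$ lie in equal or adjacent cells, then every $[0,1]$-valued function $\psi$ of a permutation satisfies*
$$\mathbb E\,\psi(g)\le\Big(1+\frac C{\log n}\Big)\,\mathbb E\,\psi\big(g(i\,i')\big)+n^{-10}.$$
*The same holds with the two expectations exchanged.*

Such a transposition exchanges the futures of two orbits. This one property implies the next two.

**Lemma 4.** *(a) A given unit lies on a cycle of length at most $H$ with probability at most $CHh^2/n$.*

*(b) Let $I,J$ be uniform on $U_0$, independent of each other and of $g$. With probability $1-O(h^{-1/4})$, the units $g^tI$ and $g^tJ$ share a cell for some $0\le t<h^{11}$.*

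**Lemma 5.** *Fix $r$. Let $t_1<\dots<t_r$ be integers with gaps at least $h^{11}$ and $t_r-t_1\le h^{26}$. Let $I_1,I_2$ be uniform on $U_0$, independent of each other and of $g$. Then the $2r$ units $g^{t_l}I_1,\ g^{t_l}I_2$ are within total variation distance $o(1)$ of independent uniform units, uniformly in the times.*

A unit whose ancestors are spread far along an orbit is therefore an average of nearly independent features. Given enough such ancestors, it is close to $\bar u$.

## 5 Related Work

**Linear mode connectivity.** Entezari et al. (2022) conjectured that SGD solutions are linearly connected modulo permutations. Singh & Jaggi (2020) and Ainsworth et al. (2023) developed practical matching methods. Ferbach et al. (2024) proved connectivity for pairs of wide two-layer networks, and Sharma et al. (2024) gave evidence that alignment to a reference connects several networks. Theorem 1(a,b) is in the spirit of these results. Theorems 2 and 3 show that even simultaneous connectivity does not make repeated merging safe. The counterexample of Ainsworth et al. uses hand-built networks that no permutation connects, whereas our networks are trained and are connected.

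**Cycle consistency.** The closest work is Crisostomi et al. (2024). They observed that composing weight matchings around three models fails to give the identity and can move a model to another basin. They proposed a cycle-consistent method and also considered a fixed reference. Gong & Xu (2026) study holonomy diagnostics and planted alignment defects, and Gillespie (2026) documents failures of associativity among merge rules. In our setting the cycle error vanishes in function space, and no permutations are composed by hand. To our knowledge, no earlier work proves that independent optimal merges perform this composition themselves, or that it collapses trained networks.

**Initialization.** Benzing et al. (2022) found that permutations computed after training also align the initializations. Qu & Horváth (2024) observed that initialization and weight decay affect merging.

**Techniques.** Lemma 1 is a standard mean-field comparison (Mei et al., 2018). The mean shift in Lemma 3 follows the analysis of report-noisy-max in differential privacy (Dwork & Roth, 2014). Using transpositions to split and join cycles is familiar from random permutations (Schramm, 2005; Grosskinsky et al., 2012). Lemma 5 adapts Doeblin's coupling to orbits that are not Markov chains.

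## 6 Discussion and Future Work

A shared basin does not guarantee that weight matching stays inside it. Weights that have no effect on predictions record each unit's ancestry, and the matching objective follows that record even when the features no longer agree. A merge rule intended for repeated use should therefore be evaluated on histories as well as on pairs. In our setting, keeping one reference model removes the problem.

The least depth at which some history fails lies between order $\log\log d$ and order $\log d$, and we do not know where. We also leave open the behavior of deep networks, whose hidden matrices retain high-dimensional initial noise that might serve as a fingerprint.

## A Appendix

### A.1 Known Limitations

1. We treat one hidden layer, smooth bounded activations, and a fixed number of full-batch steps.
2. We assume exactly unused input directions and $\frac14<\alpha<\frac12$. Theorem 2 further requires $\alpha\le\frac14+\frac1{144}$.
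3. Vanishing barriers are claimed for Algorithm 1 only.
4. The results are asymptotic, the exponents are not optimized, and we report no experiments.

### A.2 Proof of Lemma 1

Gradient descent updates the features by
$$u_i^{t+1}=u_i^t-\eta\sum_j\mathcal L_j'(f^t(x_j))\,\nabla_uF(u_i^t,x_j),\qquad f^t=\frac1n\sum_iF(u_i^t,\cdot).$$
Set $\Phi_0(z)=(z,0)$. Define $\Phi_{t+1}$ from $\Phi_t$ by the same update, with $f^t$ replaced by $\mathbb E_zF(\Phi_t(z),\cdot)$, and put $\Phi=\Phi_T$. Both $F$ and $\nabla_uF$ are Lipschitz on bounded sets, so every $\Phi_t$ is Lipschitz. If $\sigma$ is odd, then $\nabla_uF$ is odd in $u$, so every $\Phi_t$ is odd.

Let $e_t=\max_i|u_i^t-\Phi_t(z_i)|$. With probability tending to one, $e_0\le\tau\log n$, and then all iterates up to time $T$ are bounded by a constant. Apply Hoeffding's inequality to the finitely many averages $\frac1n\sum_iF(\Phi_t(z_i),x_j)$. With probability tending to one this gives $e_{t+1}\le C(e_t+n^{-1/2}\log n)$ for all $t<T$. Hence
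$$e_T\le C(\tau+n^{-1/2})\log n=o(1/h),$$
because $\alpha>\gamma$ and $n\ge h^{29}$. By Chernoff's bound, each cell count fails its estimate with probability at most $2\exp(-nh^{-6}/3)$. A union bound finishes the proof. ∎

On $E_1$, all features in all histories are bounded by a constant. Also $W_1(\mu_{\Theta_j},\mu)\le C/h$, where $W_1$ is the Wasserstein distance, and $\operatorname{err}(X)\le CW_1(\mu_X,\mu)$.

### A.3 Proof of Theorem 1 and Inequality (2)

Work on $E_1\cap E_2$, and note that $1/h\le\delta$.

**Part (c).** Define the spread of a model by
$$D(X)=\frac1n\sum_{i,v}M_X(i,v)\,|u_i^X-u_v|,$$
and let $D_k$ be its maximum over models of depth at most $k$. By induction on depth, the column sums of $M_X$ are constant on each $U_j$. So $M_X/n$ couples $\mu_X$ to a mixture of the $\mu_{\Theta_j}$, and
$$W_1(\mu_X,\mu)\le D(X)+C\delta .$$

Let $X,Y$ have depth at most $k$, ordered so that their merge uses the identity. Put $\Delta_i=|u_i^X-u_i^Y|$ and $Z=\{i:O(i,i)=0\}$. If $i\notin Z$, the two units share an ancestor, whose weight in each is at least $2^{-k}$. The triangle inequality through that ancestor gives
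$$\frac1n\sum_{i\notin Z}\Delta_i\le2^{k+1}D_k .$$
Consequently, for every 1-Lipschitz $\psi$,
$$\frac1n\sum_{i\in Z}\big(\psi(u_i^X)-\psi(u_i^Y)\big)\le W_1(\mu_X,\mu_Y)+2^{k+1}D_k\le C(2^kD_k+\delta).$$
By Kantorovich–Rubinstein duality, the supremum of the left side equals the minimum of $\frac1n\sum_{i\in Z}|u_i^X-u^Y_{\pi'(i)}|$ over permutations $\pi'$ of $Z$. Rematching $Z$ by a minimizer cannot lower the overlap, which is zero on $Z$. Optimality of the identity and (1) therefore give
$$\frac1n\sum_{i\in Z}\Delta_i^2\le\frac1n\sum_{i\in Z}|u_i^X-u^Y_{\pi'(i)}|^2+4\delta\le C(2^kD_k+\delta).$$
Since features are bounded, the two estimates and Cauchy–Schwarz yield
$$\frac1n\sum_i\Delta_i\le C\sqrt{2^kD_k+\delta}. \tag{3}$$
We have $D_0=0$, so the case $k=0$ and the triangle inequality prove (2).

Next, $D(X\circ Y)\le D_k+\frac1{2n}\sum_i\Delta_i$, whence $D_{k+1}\le C\sqrt{2^kD_k+\delta}$. Induction gives $D_k\le C'2^k\delta^{2^{-k}}$. For $k\le\frac12\log_2\log d$, this is at most $C'\sqrt{\log d}\,e^{-c\sqrt{\log d}}\to0$.

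**Part (a).** Order the two roots $A,B$ so that the identity is their unique optimal matching. Their units are almost surely distinct. Hence each of $\langle A,\pi A\rangle$, $\langle A,\pi B\rangle$, $\langle B,\pi A\rangle$ and $\langle B,\pi B\rangle$ is uniquely maximized by the identity. By bilinearity, the identity is the unique optimal matching of any two points of the segment $[A,B]$. Every history stays on this segment, and (2) applies.

**Part (b).** After matching to $\Theta_0$, the $i$th units of the three roots are $\theta_i,\theta_{Si},\theta_{S^{-1}i}$. By (2), $\operatorname{err}\le C\sqrt\delta$ throughout their triangle. By linearity, the identity uniquely matches every point of the triangle to $\Theta_0$. Anchored histories therefore stay in it. ∎

### A.4 Proof of Lemma 2

Unit $i$ of $[P]$ and unit $j$ of $[Q]$ have overlap
$$O(i,j)=\sum_{r:\ g^ri=j}c_r .$$
By (1), every score $\langle\theta^X_i,\theta^Y_j\rangle$ is within a constant $C_1$ of $s^2O(i,j)$. Take $C_0=5C_1$.

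In (a), $O(i,i)-O(i,j)\ge C_0/s^2$ for all $j\ne i$. Each diagonal score is the strict maximum of its row, so the identity is the unique optimal matching.

In (b), the same overlap inequality holds for $i\in\Lambda$. Indeed, the points $g^ri$ with $|r|\le R$ are distinct, and overlaps between $\Lambda$ and its complement vanish. Suppose a matching $\pi$ moves $m\ge1$ points of $\Lambda$. Replace it by the identity on $\Lambda$. At most $m$ rows outside $\Lambda$ lose their partners, and we give them the vacant partners in any order. Those rows had overlap zero, so each loses at most $2C_1$. The total gain is at least $m(C_0-2C_1)-2C_1m>0$. Every optimal matching thus fixes $\Lambda$ pointwise, which gives the claimed type. ∎

### A.5 Proof of Lemma 3

We use Slepian's inequality (Slepian, 1962). If $G,G'$ are centered Gaussian vectors with equal coordinate variances and $\operatorname{Cov}(G_l,G_{l'})\le\operatorname{Cov}(G'_l,G'_{l'})$ for all $l,l'$, then $\Pr(G\le t)\le\Pr(G'\le t)$ for every vector $t$. Vector inequalities are coordinatewise.

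**Step 1: comparing winners.** Let $Z\sim N(m,\Gamma)$ and $Z'\sim N(m',I)$ be indexed by $U_1\cup U_2$. Assume that $|m-m'|_\infty\le C\log^{-2}n$, and that all entries of $\Gamma-I$ are at most $\log^{-6}n$ in absolute value. Fix $v_1\in U_1$ and $v_2\in U_2$. Let $p$ be the probability that $Z$ attains its maximum over $U_1$ at $v_1$ and its maximum over $U_2$ at $v_2$. Define $p'$ likewise for $Z'$. We claim that
$$p\le(1+C/\log n)\,p'+n^{-20},\qquad p'\le(1+C/\log n)\,p+n^{-20}. \tag{4}$$

Put $D_l=Z_l-Z_{v_j}$ for $l\in U_j\setminus\{v_j\}$, $j=1,2$, and define $D'$ likewise. Then $p=\Pr(D\le0)$. The covariances of $D$ and $D'$ differ entrywise by at most $\kappa=4\log^{-6}n$.

Add one common independent $N(0,\kappa)$ variable to all coordinates of $D'$. Add to each $D_l$ its own independent centered Gaussian of variance $\operatorname{Var}D'_l+\kappa-\operatorname{Var}D_l\in[0,2\kappa]$. After centering, the resulting vectors satisfy Slepian's hypotheses. All added variables have size at most $\sqrt{2\kappa}\log n$, except with negligible probability. The same construction works with $D$ and $D'$ exchanged.

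Write $q(t)=\Pr(D'\le t\mathbf 1)$. Accounting for the means, we obtain, for some $t_0=O(\log^{-2}n)$ and up to negligible errors,
$$q(-t_0)\le p\le q(t_0).$$
The number $p'=q(0)$ lies in the same interval. Now $q(t)$ is the probability of $\{D'\le0\}$ after the means of $Z'_{v_1}$ and $Z'_{v_2}$ are raised by $t$. The likelihood ratio between the shifts $t_0$ and $-t_0$ is at most $\exp(Ct_0\log n)$, unless one of these two coordinates is more than $\log n$ from its mean. That exception has negligible probability, which proves (4).

**Step 2: replacing one row.** Condition on the fingerprints of $U_1\cup U_2$. Outside a negligible event, they satisfy the inequalities defining $E_2$. The matching $U_1\to U_2$ is now fixed. The other two matchings are determined by the independent Gaussian rows
$$R_i=\big(\langle\theta_i,\theta_v\rangle/\nu\big)_{v\in U_1\cup U_2},\qquad i\in U_0 .$$
Row $R_i$ has mean $m_i=(\langle u_i,u_v\rangle/\nu)_v$ and covariance $\Gamma=(\langle\xi_v,\xi_{v'}\rangle/s^2)_{v,v'}$. The entries of $\Gamma-I$ are at most $d^{-1/2}\log n$ in absolute value. For the units $i,i'$ of the lemma, Lemma 1 gives $|m_i-m_{i'}|_\infty\le C/(h\nu)\le C\log^{-2}n$.

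Fix all rows but one. For $v\in U_j$, let $b_v$ be the best total score for matching the fixed rows to $U_j\setminus\{v\}$. The partner of the remaining row in $U_j$ maximizes its own entry plus $b_v$. Its two partners almost surely determine both optimal matchings, and hence $g$.

Absorb $b$ into the means and sum (4) over the $n^2$ possible pairs of partners. It follows that replacing either $R_i$ or $R_{i'}$ by an independent $N(m_i,I)$ row changes the expectation of any $[0,1]$-valued function of $g$ by at most a factor $1+C/\log n$ and an additive $n^{-18}$, in either direction.

**Step 3: symmetry.** Replace both rows, one after the other. Their $U_1$-halves are now i.i.d. and independent of everything else. Exchanging these halves precomposes the matching $U_0\to U_1$ with $(i\,i')$ and leaves the other two matchings unchanged. So $g$ and $g(i\,i')$ have the same law in the modified model. Undoing the replacements proves the lemma. ∎

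### A.6 Proof of Lemma 4

**Part (a).** Fix $i$, and choose $i'$ uniformly from its cell, independently of $g$. The cell has $N\ge n/(2h^2)$ units. Given that the cycle of $i$ has length at most $H$, the probability that it contains $i'$ is at most $H/N$. If it does not, then the orbit of $i'$ under $g(i\,i')$ reaches $i$ within $H$ steps. Under $g$ itself, the orbit of $i'$ does this with probability at most $H/N$. Lemma 3 bounds the required probability by $3H/N+n^{-10}$.

**Part (b).** Let $G=g\times g$ act on $U_0^2$. A *state* is the set of pairs of units lying in a given ordered pair of cells. There are $h^4$ states, arranged in a four-dimensional grid. We show that a typical orbit of $G$ visits neighboring states almost equally often.

Fix neighboring states $v,w$, and put $\Omega=v\cup w$. Then $|\Omega|=(2+o(1))n^2/h^4$. Let $R$ be the first-return map of $G$ to $\Omega$, which is a permutation of $\Omega$. Let $\varphi$ be $\mathbf 1_v-\mathbf 1_w$ minus its mean over $\Omega$. That mean is $O(h^{-2})$, and $|\varphi|\le2$. Define past and future averages by
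$$\varphi^-_\ell(x)=\frac1\ell\sum_{l=0}^{\ell-1}\varphi(R^{-l}x),\qquad \varphi^+_\ell(x)=\frac1\ell\sum_{l=1}^{\ell}\varphi(R^lx).$$
Let $x=(i,j)$ and $x'=(i',j')$ be uniform on $\Omega$, independent of each other and of $g$. Put $V_\ell=\mathbb E\,\varphi^+_\ell(x)^2$. For every $g$, the map $R$ preserves the uniform law and both averages have mean zero. Hence
$$\mathbb E\big(\varphi^-_\ell(x)-\varphi^+_\ell(x)\big)^2=4(V_\ell-V_{2\ell}),\qquad \mathbb E\big(\varphi^-_\ell(x)-\varphi^+_\ell(x')\big)^2=2V_\ell . \tag{5}$$

*Splicing a past to a future.* Let $\ell\le2h^5$ and $H=h^{14}$. Consider the event on which:

- $i,j,i',j'$ are distinct, and no $g^t$ with $1\le t\le H$ maps one of these four points to one of the four;
- the first $\ell$ returns backward from $x$, and forward from $x'$, each take at most $H$ steps of $G$.

The set $\Omega$ is a product, so the four points are independent and uniform on unions of cells. By this and part (a), the first condition fails with probability at most $CHh^2/n$. The return times of all points of $\Omega$ sum to at most $n^2$, so their mean is at most $h^4$. By Markov's inequality, the second condition fails with probability at most $2\ell h^4/H$. The total failure probability is $O(h^{-5})$.

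On this event, put $g'=g(i\,i')(j\,j')$. The past average at $x$ under $g'$ equals the past average at $x$ under $g$. The future average at $x$ under $g'$ equals the future average at $x'$ under $g$. For each fixed $x,x'$, apply Lemma 3 twice to the bounded function $(\varphi^-_\ell(x)-\varphi^+_\ell(x))^2$ of the permutation. With (5), this gives, for large $d$,
$$2V_\ell\le\tfrac32\cdot4(V_\ell-V_{2\ell})+Ch^{-5},\qquad\text{so}\qquad V_{2\ell}\le\tfrac23V_\ell+Ch^{-5}.$$
Now let $\ell$ be the power of two in $[h^5,2h^5)$. Since $\frac23<2^{-1/2}$, iteration gives $V_\ell\le Ch^{-5/2}$.

*Counting visits.* Let $N_v$ count the times $0\le t<h^{11}$ at which $G^t(I,J)\in v$. Summed over consecutive visits to $\Omega$, the functions $\varphi$ and $\varphi^+_\ell$ differ by at most $4\ell$. Each $G^t(I,J)$ is uniform on $U_0^2$ and independent of $g$. Therefore
$$\mathbb E|N_v-N_w|\le4\ell+h^{11}\frac{|\Omega|}{n^2}\big(\sqrt{V_\ell}+Ch^{-2}\big)\le Ch^{23/4}.$$
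Fix a state $v_0$ whose two cells coincide. Every state is within $4h$ grid steps of it, so
$$\mathbb E\sum_v|N_v-N_{v_0}|\le Ch^4\cdot h\cdot h^{23/4}=Ch^{11-1/4}.$$
If $N_{v_0}=0$, the sum equals $h^{11}$. Markov's inequality finishes the proof. ∎

### A.7 Proof of Lemma 5

The pair $(g^{t_1}I_1,g^{t_1}I_2)$ is again uniform and independent of $g$, so we may assume $t_1=0$. The case $r=1$ is then trivial.

For $r\ge2$, let $J$ be a third independent uniform unit, and put $H=h^{26}$. By Lemma 4 and $n\ge h^{29}$, both of the following hold with probability $1-o(1)$:

- the points $g^tI_1,g^tI_2,g^tJ$, $0\le t\le H$, are all distinct;
- $g^tI_1$ and $g^tJ$ share a cell at some time $t\in[t_{r-1},t_r)$.

Fix the three starting points. Let $A_{pq}$ be the event that both conditions hold and that the two units at the first such time are $p$ and $q$. On $A_{pq}$, replacing $g$ by $g(p\,q)$ exchanges the paths of $I_1$ and $J$ after that time. It changes nothing else about the three paths up to time $H$. In particular, it maps $A_{pq}$ onto itself, and its only effect on the observed tuple is to replace $g^{t_r}I_1$ by $g^{t_r}J$.

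For any set of tuples, apply Lemma 3 to the event that $A_{pq}$ holds and the observed tuple lies in that set. Sum over the at most $n^2$ pairs $(p,q)$ and average over the starting points. This shows that the replacement changes the law of the tuple by $o(1)$ in total variation.

The new entry $g^{t_r}J$ is uniform and independent of $(g,I_1,I_2)$. The argument made no use of which times in $[0,H]$ are observed on the other orbit. We may therefore repeat it for the last remaining observation on either orbit, until only $I_1$ and $I_2$ remain. ∎

### A.8 Proof of Theorem 2

We prove a statement that also covers Step 3 of Algorithm 2. Below, $\|\cdot\|_1$ is the sum of absolute values of coefficients.

**Lemma 6.** *Let $e\equiv1\pmod3$. Let $P$ have all exponents between $0$ and $e$, with $\|P-(1+y^e)/2\|_1\le\varepsilon$. Suppose that these deterministic quantities and an integer $t_*\to\infty$ satisfy*
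$$t_*^{3/2}(\varepsilon+s^{-2})\to0,\qquad t_*|e|\le h^{26},\qquad |e|\sqrt{t_*}/h^{11}\to\infty .$$
*Then $t_*-1$ rounds of Algorithm 1, started from $X_j=[y^jP]$, give $\operatorname{dev}(X_j)\to0$.*

*Proof.* Let $\Lambda$ be the union of the cycles of $g$ longer than $2h^{26}$. By Lemma 4(a), $|\Lambda|/n\to1$. Put $B_t=((1+y^e)/2)^t$ and $P^{(t)}=B_{t-1}P$, so that $\|P^{(t)}-B_t\|_1\le\varepsilon$. We claim that on $E_1\cap E_2$, for $t\le t_*$, the model $X_j$ has type $y^jP^{(t)}$ on $\Lambda$ after $t-1$ rounds.

For the inductive step, represent $X_j$ by $y^jP^{(t)}$ and $X_{j+1}$ by $y^{j+e}P^{(t)}$. This is allowed because $e\equiv1\pmod3$. Then $c_r=\langle P^{(t)},y^{e+3r}P^{(t)}\rangle$. It vanishes for $|r|>t|e|$ and is within $2\varepsilon$ of
$$\langle B_t,y^{e+3r}B_t\rangle=\begin{cases}4^{-t}\binom{2t}{t+l}&\text{if }e+3r=le\text{ for an integer }l,\\[2pt] 0&\text{otherwise.}\end{cases}$$
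Only $l\equiv1\pmod3$ can occur. The largest value has $l=1$, that is $r=0$, and the next largest has $l=-2$. Their difference is
$$4^{-t}\left[\binom{2t}{t+1}-\binom{2t}{t+2}\right]=\frac3{t+2}\,4^{-t}\binom{2t}{t+1}\ge ct^{-3/2}.$$
This exceeds $4\varepsilon+C_0/s^2$ for large $d$, so Lemma 2(b) proves the claim.

Let $\beta_l=2^{-t_*}\binom{t_*}{l}$ and $r_l=\lfloor(j+le)/3\rfloor$. By the claim and (2), the final features of $X_j$ are within mean distance $o(1)$ of
$$\tilde u_i=\sum_l\beta_l\,u_{g^{r_l}i},\qquad i\in U_0 .$$
Condition on a realization of $E_1$. For uniform $I$, expand $\mathbb E|\tilde u_I-\bar u|^2$ as a double sum over $l,l'$. When $|e||l-l'|\ge6h^{11}$, Lemma 5 and $\mu_{\Theta_0}\to\mu$ give, uniformly,
$$\mathbb E\big\langle u_{g^{r_l}I}-\bar u,\ u_{g^{r_{l'}}I}-\bar u\big\rangle=o(1).$$
Since $\max_l\beta_l\le C/\sqrt{t_*}$, the remaining pairs have total weight at most $C(1+h^{11}/|e|)/\sqrt{t_*}=o(1)$. Thus $\mathbb E|\tilde u_I-\bar u|^2\to0$, and $\operatorname{dev}(X_j)\to0$. ∎

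*Proof of Theorem 2.* After one round, $X_j=[y^j(1+y)/2]$. Apply Lemma 6 with $e=1$, $\varepsilon=0$ and $t_*=\lceil d^{23\gamma}\rceil$. Its first condition holds because $t_*^{3/2}/s^2=O(d^{(71\gamma-1)/2})$, and the other two follow from $h=d^{\gamma+o(1)}$. So the models have collapsed by round $t_*$. They stay collapsed, since
$$\operatorname{dev}(X\circ Y)\le\tfrac12\big(\operatorname{dev}(X)+\operatorname{dev}(Y)\big).$$

The barrier of a merge is at most a constant times the mean distance between matched features. Up to round $t_*$, matched units in $\Lambda$ have the forms $\sum_qp_q\theta_{S^qi}$ and $\sum_qp_q\theta_{S^{q+1}i}$. By (2), the mean distance is at most $C\sqrt\delta+C(1-|\Lambda|/n)$. In later rounds it is at most $\operatorname{dev}(X)+\operatorname{dev}(Y)$. Both bounds tend to zero uniformly over the rounds. ∎

### A.9 Proof of Theorem 3

Work on $E_1\cap E_2$, with $d$ large enough that $C_0/s^2\le1/64$.

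**The doubling loop.** Put $e_k=(-2)^k$, which is congruent to 1 modulo 3, and define
$$P_0=\frac{1+y}2,\qquad P_{k+1}=\frac14+\frac12y^{-2e_k}+\frac18\big(y^{-2e_k}+y^{-e_k}\big)P_k . \tag{6}$$
We claim that $X_j=[y^jP_k]$ after $k$ iterations of Step 1.

Write $P=P_k$ and $e=e_k$, and let $m_0,m_1,m_2$ be the masses of $P$ on the three residue classes of exponents. By induction from (6), all exponents of $P$ lie between $0$ and $e$, and
$$p_0\ge\tfrac5{16},\qquad p_e\ge\tfrac12,\qquad m_2\le\tfrac18 .$$
Indeed, the new constant coefficient is at least $\frac14+\frac18p_e$, and the new $m_2$ is $\frac18(m_0+m_1)$. So $P=p_0+p_ey^e+J$, where $J$ has nonnegative coefficients and mass at most $\frac3{16}$.

We check Lemma 2(a) for the three merges that build the new $X_2$.

1. *Merge $X_0=[P]$ with $X_1=[y^eP]$.* Here $c_0\ge p_0p_e\ge\frac{10}{64}$. Also
$$\sum_rc_r=m_1(1-m_1)+m_0m_2\le\tfrac14+(\tfrac12-m_2)m_2\le\tfrac{19}{64}.$$
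The margin $2c_0-\sum_rc_r$ is at least $\frac1{64}$. The result is $[Q]$ with $Q=(1+y^e)P/2$. The contribution of $J$ to $Q$ has mass at most $\frac3{32}$ in each residue class.
2. *Merge with $\Theta_2=[y^{2e}]$.* Here $c_0\ge p_e/2\ge\frac14$ and $\sum_{r\ne0}c_r\le\frac3{32}$. The result is $[(Q+y^{2e})/2]$.
3. *Merge with $\Theta_0=[1]$.* Here $c_0\ge p_0/4\ge\frac5{64}$ and $\sum_{r\ne0}c_r\le\frac3{64}$. The result is
$$\big[\tfrac14Q+\tfrac14y^{2e}+\tfrac12\big]=[y^{2e}P_{k+1}]=[y^2P_{k+1}].$$

Multiplying every polynomial by $y$ or $y^2$ handles the other two models and proves the claim.

**Part (a).** All exponents of $y^jP_k$ have size at most $2^k+2$. By (2),
$$\operatorname{err}(X_j)\le C2^k\sqrt\delta\le Cd^{-\gamma/6}\sqrt{\log n}\to0 .$$

**Part (b).** Write $P_k=\sum_\rho\omega_k(\rho)y^{\rho e_k}$, with $\rho$ dyadic in $[0,1]$. By (6), $\omega_{k+1}$ consists of mass $\frac14$ at $0$, mass $\frac12$ at $1$, and one eighth of each of the images of $\omega_k$ under $\rho\mapsto1-\rho/2$ and $\rho\mapsto(1-\rho)/2$. This map contracts $\ell^1$ distances by a factor $\frac14$, and substitution shows that $\omega$ is its fixed point. Hence $\omega_k\to\omega$ in $\ell^1$.

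Fix $l$, and keep only the dyadics with denominator at most $2^l$. By (2), replacing $S^{j+\rho e_k}i$ with $g^{\lfloor(j+\rho e_k)/3\rfloor}i$ changes features by $o(1)$ on average. The resulting times have gaps at least $2^{k-l}/3-1\ge h^{11}$ and span at most $h^{26}$.

Apply a bounded Lipschitz test function to the truncated sum and average over $i$. By Lemma 5, the mean of this average converges to the value for i.i.d. features of law $\mu$, and its second moment converges to the square of that value. The average therefore converges in probability. Features are bounded and the omitted $\omega$-mass vanishes as $l\to\infty$, so $\mu_{X_j}\to\mu_\infty$.

**Part (c).** Keep $e=e_k$. By symmetry, consider $j=0$. An iteration of Step 2 merges $[P]$ with $[1]$ and then with $[y^e]$. In both merges, $c_0\ge\frac14$ and $\sum_{r\ne0}c_r\le\frac3{16}$. Lemma 2(a) gives the update
$$P\leftarrow\tfrac14P+\tfrac14+\tfrac12y^e .$$
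This keeps $p_0\ge\frac14$, keeps $p_e\ge\frac12$, and reduces the remaining mass, so the bounds persist. After $m$ iterations, $P$ is within $2\cdot4^{-m}$ of $\frac13+\frac23y^e$ in $\|\cdot\|_1$.

That limiting polynomial has at most one term in each residue class. Hence in the last two merges of Step 2, $c_0$ is bounded below and $\sum_{r\ne0}c_r=o(1)$. They produce $(P+1)/2$ and then $(3P+1)/4$. The latter is within $2\cdot4^{-m}$ of $(1+y^e)/2$, and its exponents still lie between $0$ and $e$.

Finally, apply Lemma 6 with $\varepsilon=2\cdot4^{-m}$ and $t_*=m+1$. Its conditions hold because $|e|=\Theta(d^{12\gamma})$, $h=d^{\gamma+o(1)}$ and $t_*=\Theta(\log d)$. Step 3 therefore ends with $\operatorname{dev}(X_j)\to0$. The number of merges is $3+9k+6m+6+3m=9(k+m+1)$. ∎
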